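# Minimax Relations on Products and the Single Deviation Property in Quasi-Concave Games

Claude

*Autonomous unpublished manuscript*

We prove that a two-person game with compact convex strategy sets, in arbitrary Hausdorff topological vector spaces, has a pure Nash equilibrium if it has the single deviation property and each payoff is quasi-concave in the player's own strategy. We also extend the Ky Fan inequality to sums of quasi-concave functions of separate variables. It follows that a compact quasi-concave $n$-person game has an equilibrium if its Nikaidô–Isoda function is lower semicontinuous in the first variable. Diagonal transfer continuity is not enough for three players, and we characterize the finite interaction digraphs on which it is enough.

*Keywords:* KKM-type theorems, minimax inequalities, discontinuous games, single deviation property, diagonal transfer continuity.

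*2020 Mathematics Subject Classification:* Primary 91A10, 49J35; Secondary 47H10, 91A43.

## 1. Introduction

The purpose of this paper is to determine which continuity hypotheses of the minimax approach to games yield an equilibrium when each payoff is merely quasi-concave in the player's own strategy.

Throughout, $N=\{1,\dots,n\}$, each $K_i$ is a nonempty convex subset of a real Hausdorff topological vector space, and $K=\prod_{i\in N}K_i$. We write $x=(x_i,x_{-i})$. Closures and neighborhoods are relative to $K$. A *game* is a family of payoffs $u_i:K\to\mathbb R$. It is *compact* if $K$ is compact, and *quasi-concave* if every $u_i(\cdot,x_{-i})$ is quasi-concave. Put

$$\gamma_i(x,a)=u_i(a,x_{-i})-u_i(x),\qquad \varphi(x,y)=\sum_{i\in N}\gamma_i(x,y_i),\qquad g(x,y)=\max_{i\in N}\gamma_i(x,y_i).$$

A (pure Nash) *equilibrium* is a solution $x_o\in K$ of either of the equivalent problems

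$$\varphi(x_o,y)\le0\ \text{ for every }y\in K,\qquad\qquad g(x_o,y)\le0\ \text{ for every }y\in K.$$

The function $\varphi$ goes back to Nikaidô and Isoda [13]. The Ky Fan inequality [6] requires quasi-concavity in $y$, which neither $\varphi$ nor $g$ inherits from the payoffs. Baye, Tian and Zhou [2] therefore assume that $\varphi$ is diagonally transfer quasi-concave. Benedetti and Martellotti [3, Theorem 6.12], whose paper is our starting point, assume this of a majorant of $g$. These conditions involve all the players jointly. We ask whether they can be replaced by quasi-concavity of the game, under each of the following hypotheses.

**(O)** For every $y\in K$ the set $\{x:\varphi(x,y)>0\}$ is open.

**(T)** For every non-equilibrium $x$ there are $y\in K$ and a neighborhood $U$ of $x$ such that $\varphi(z,y)>0$ for all $z\in U$.

**(S)** For every non-equilibrium $x$ there are $y\in K$ and a neighborhood $U$ of $x$ such that $g(z,y)>0$ for all $z\in U$.

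Clearly (O) ⇒ (T) ⇒ (S). Condition (O) is the continuity hypothesis of [3, Theorem 6.12], and (T) is the *diagonal transfer continuity* of [2]. Condition (S) is Reny's *single deviation property* [17], called weak transfer quasi-continuity by Nessah and Tian [12]. It is also weaker than better-reply security [16].

Reny [17, 18] gave a compact quasi-concave three-person game that satisfies (S) and has no equilibrium. Prokopovych [14] proved existence under (S) for two players whose strategy sets are compact intervals of the real line. Other results add a joint convexity condition to (S) [12], or require that deviations secure a payoff level [1, 11, 16, 18]. See [15] for a comparison of (T) with better-reply security, [10] for games with potential or order structure, and [9] for a recent account of the literature.

For compact quasi-concave games we prove the following.

1. **For two players, (S) implies existence**, with no restriction on dimension and without local convexity (Theorem 5.1).
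2. **For any finite number of players, (O) implies existence** (Theorem 5.5).
3. **For three or more players, (T) does not imply existence.** More precisely, (T) or (S) guarantees an equilibrium for all such games on a given interaction digraph if and only if no player on a directed cycle influences two other players (Theorem 5.8).

To our knowledge these statements are new, apart from the one-dimensional case [14] and the failure of (S) for three players [17, 18].

Section 2 contains an intersection theorem that needs no continuity of the payoffs. In Section 3 we extend the Fan–Browder theorem to a class of multimaps with nonconvex values. Section 4 derives the corresponding minimax relations. Section 5 treats games, and shows that the selection lemma behind the second result also yields Reny's theorem on correspondence security.

## 2. KKM-type theorems

We use the Kakutani–Fan–Glicksberg theorem [7].

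**Theorem 2.1.** *Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every multimap $X\multimap X$ with closed graph and nonempty convex values has a fixed point.*

The convex hull $Q$ of a finite subset $A$ of a Hausdorff topological vector space carries the Euclidean topology, and we fix a Euclidean metric on it. For each $\delta>0$ there is a finite triangulation of $Q$, with simplices of diameter less than $\delta$, in which $\operatorname{co}B$ is a subcomplex for every $B\subset A$ (see [20, Chapter 2]).

The next result replaces a strategy profile by a small product of finite sets. Its proof uses the weighted Chebyshev scalarization of multicriteria optimization [4].

**Theorem 2.2.** *Let $u_1,\dots,u_n$ be arbitrary payoffs, let $A_i\subset K_i$ be finite and nonempty, and let $Q_i=\operatorname{co}A_i$. For $a\in A_i$ and $w\in\prod_{j\ne i}Q_j$ put*

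$$C_i(a,w)=\operatorname{co}\{a'\in A_i:\ u_i(a',w)\ge u_i(a,w)\}.$$

*For every $\delta>0$ there are nonempty finite sets $S_i\subset Q_i$ of diameter less than $\delta$ such that*

$$\text{for every }i\in N\text{ and }a\in A_i\text{ there is }w\in\prod_{j\ne i}S_j\text{ with }S_i\subset C_i(a,w).$$

**Proof.** Triangulate each $Q_i$ as above. Let $V_i$ be the vertex set, and let $\beta_{i,v}:Q_i\to[0,1]$, $v\in V_i$, be the barycentric coordinates. For $x\in Q=\prod_iQ_i$ and $w\in V_{-i}=\prod_{j\ne i}V_j$ set

$$\lambda_{i,w}(x)=\prod_{j\ne i}\beta_{j,w_j}(x_j).$$

These functions are continuous and nonnegative, and $\sum_w\lambda_{i,w}=1$.

For each $w\in V_{-i}$, list the elements of $A_i$ as $a^w_1,a^w_2,\dots$ in nonincreasing order of $u_i(\cdot,w)$. Define

$$r_{i,w}(q)=\min\{k\ge1:\ q\in\operatorname{co}\{a^w_1,\dots,a^w_k\}\},\qquad q\in Q_i.$$

The sublevel sets of $r_{i,w}$ are closed and convex. Hence

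$$c_i(x,q)=\max_{w\in V_{-i}}\lambda_{i,w}(x)\,r_{i,w}(q)$$

is lower semicontinuous in $(x,q)$, continuous in $x$, and quasi-convex in $q$. The set $M_i(x)$ of minimizers of $c_i(x,\cdot)$ on $Q_i$ is therefore nonempty and convex. The graph of $M_i$ is closed, since it equals

$$\bigcap_{q'\in Q_i}\{(x,q):c_i(x,q)\le c_i(x,q')\}.$$

By Theorem 2.1 there is $x\in Q$ with $x_i\in M_i(x)$ for all $i$. Let $S_i=\{v\in V_i:\beta_{i,v}(x_i)>0\}$. This is the vertex set of the smallest simplex containing $x_i$, so its diameter is less than $\delta$.

Fix $i$ and $a\in A_i$, and choose $w$ attaining the maximum that defines $c_i(x,a)$. This maximum is positive. Thus $\lambda_{i,w}(x)>0$, which means that $w\in\prod_{j\ne i}S_j$. Moreover

$$\lambda_{i,w}(x)\,r_{i,w}(x_i)\le c_i(x,x_i)\le c_i(x,a)=\lambda_{i,w}(x)\,r_{i,w}(a).$$

If $a=a^w_k$, we obtain $r_{i,w}(x_i)\le r_{i,w}(a)\le k$, and so $x_i\in C_i(a,w)$. Since $C_i(a,w)$ is a subcomplex, it contains the smallest simplex containing $x_i$. Hence it contains $S_i$. □

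The point of the conclusion is that it holds for the whole of $S_i$. With two players, a deviation of the first is unprofitable along a full row of $S_1\times S_2$, and a deviation of the second along a full column. A row and a column always meet. The following definition describes the games to which this argument extends.

**Definition 2.3.** Let $D$ be a digraph on $N$ without loops. A game is *played on $D$* if each $u_i$ depends only on $x_i$ and on those $x_j$ for which $j\to i$ is an arc. The digraph *has no exits* if every vertex lying on a directed cycle has exactly one outgoing arc.

Every two-person game is played on $1\rightleftarrows2$, which has no exits.

**Theorem 2.4.** *Consider a quasi-concave game played on a digraph with no exits, and let $F(y)=\{x\in K:g(x,y)\le0\}$. Then the family $\{\overline{F(y)}:y\in K\}$ has the finite intersection property.*

**Proof.** Every finite subset of $K$ lies in a product $A=\prod_iA_i$ of nonempty finite sets $A_i\subset K_i$. It suffices to find, for each $\delta>0$, sets $S_i\subset Q_i=\operatorname{co}A_i$ of diameter less than $\delta$ such that $\prod_iS_i$ meets $F(y)$ for every $y\in A$. Indeed, choose a point of $\prod_iS_i$ for each $\delta=1/k$. Any cluster point of this sequence in the compact set $\prod_iQ_i$ belongs to $\bigcap_{y\in A}\overline{F(y)}$.

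Let $N'$ be the set of vertices lying on directed cycles. The only arc leaving $j\in N'$ ends at a vertex $s(j)\in N'$. So no arc goes from $N'$ to $N\setminus N'$, and $N\setminus N'$ can be ordered so that all arcs within it go forward. In this order, choose for each $i\notin N'$ a point $p_i$ maximizing $u_i$ over $A_i$, given the earlier choices. Put $S_i=\{p_i\}$. If $N'\neq\emptyset$, keep these strategies fixed and apply Theorem 2.2 to the players in $N'$ to obtain the remaining $S_i$.

Let $y\in A$. For each $i\in N'$ there is $w^i\in\prod_{j\ne i}S_j$ with $S_i\subset C_i(y_i,w^i)$. Define $z\in\prod_iS_i$ by

$$z_j=w^{s(j)}_j\quad(j\in N'),\qquad z_j=p_j\quad(j\notin N').$$

If $i\in N'$ and $j\to i$, then $z_j=w^i_j$: either $j\in N'$ and $s(j)=i$, or both sides equal $p_j$. Therefore

$$z_i\in C_i(y_i,z_{-i}).\tag{1}$$

For $i\notin N'$, (1) holds by the choice of $p_i$. Quasi-concavity and (1) give $u_i(z)\ge u_i(y_i,z_{-i})$ for every $i$, that is, $z\in F(y)$. □

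**Example 2.5.** The multimap $y\mapsto\overline{F(y)}$ need not be a KKM multimap. Let $K=[0,1]^2$ and $u_i(x)=x_i^2$. The midpoint $x$ of $y^1=(1,0)$ and $y^2=(0,1)$ satisfies $g(x,y^k)>0$ and $\varphi(x,y^k)>0$ for $k=1,2$.

## 3. Convexity in product spaces

We now isolate the properties that the sets $\{y:\varphi(x,y)>0\}$ have in place of convexity. For $n=2$ the first of them defines Riguet's Ferrers relations [19].

**Definition 3.1.** A subset $P$ of a product $\Lambda=\prod_{i\in N}\Lambda_i$ of arbitrary sets is a *Ferrers set* if, for each $i$, the sections

$$P[i,a]=\{y_{-i}:(a,y_{-i})\in P\},\qquad a\in\Lambda_i,$$

are totally ordered by inclusion. Equivalently, for all $y,y'\in P$ and all $i$, at least one of $(y'_i,y_{-i})$ and $(y_i,y'_{-i})$ belongs to $P$.

A set $P\subset K$ is *separately convex* if $\{a\in K_i:(a,y_{-i})\in P\}$ is convex for all $i$ and $y_{-i}$.

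The trace of a Ferrers set on a product of subsets is a Ferrers set. A separately convex set that contains $\prod_iB_i$ also contains $\prod_i\operatorname{co}B_i$, as one sees by taking one convex hull at a time.

**Example 3.2.** Let $f_i:K_i\to\mathbb R$, and let $H:\mathbb R^n\to\mathbb R$ be nondecreasing in each variable. Then

$$P=\{y\in K:H(f_1(y_1),\dots,f_n(y_n))>\mu\}$$

is a Ferrers set, since $f_i(a)\le f_i(a')$ implies $P[i,a]\subset P[i,a']$. If the $f_i$ are quasi-concave, then $P$ is also separately convex.

A multimap $P$ has *open fibres* if $\{x:y\in P(x)\}$ is open for every $y$. The next lemma refines Browder's partition of unity argument [5], so that the coordinates of the selected points can be recombined freely. It is related to Horvath's selection theorems [8], where contractibility replaces convexity.

**Lemma 3.3.** *Let $X$ be a nonempty compact Hausdorff space, and let $P:X\multimap\Lambda$ have open fibres and nonempty Ferrers values. Then there are $y^1,\dots,y^m\in\Lambda$ and a continuous partition of unity $\beta_1,\dots,\beta_m$ on $X$ such that*

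$$\prod_{i\in N}\{y^k_i:\beta_k(x)>0\}\subset P(x)\qquad\text{for every }x\in X.$$

**Proof.** By compactness there is a finite product $A=\prod_iA_i\subset\Lambda$ such that $L(x)=P(x)\cap A$ is nonempty for all $x$. For $B\subset A$, the set $\{x:B\subset L(x)\}$ is open and the set $\{x:L(x)\subset B\}$ is closed. List the distinct values of $L$ as $L_1,\dots,L_m$, in nondecreasing order of cardinality. We construct open, possibly empty, sets $V_1,\dots,V_m$ such that

(a) $L_k\subset L(x)$ for every $x\in\overline{V_k}$;

(b) if $L(x)=L_k$, then $x\in V_1\cup\dots\cup V_k$;

(c) if $j<k$ and $V_j\cap V_k\ne\emptyset$, then $L_j\subset L_k$.

Suppose that $V_1,\dots,V_{k-1}$ have been chosen. The set

$$Z=\{x:L(x)\subset L_k\}\setminus(V_1\cup\dots\cup V_{k-1})$$

is closed. Values of $L$ properly contained in $L_k$ occur earlier in the list, so (b) gives $L(x)=L_k$ on $Z$. By (a), $Z$ is then contained in the open set

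$$O=\{x:L_k\subset L(x)\}\setminus\bigcup\{\overline{V_j}:j<k,\ L_j\not\subset L_k\}.$$

By normality there is an open $V_k$ with $Z\subset V_k\subset\overline{V_k}\subset O$. It satisfies (a), (b) and (c).

The sets $V_k$ cover $X$. Let $(\beta_k)$ be a subordinate partition of unity. Since $L_k$ is a Ferrers subset of the finite product $A$, we can choose $y^k_i\in A_i$ so that $L_k[i,y^k_i]$ contains every section $L_k[i,a]$. Changing one coordinate at a time, we obtain:

($*$) if some coordinates of an element of $L_k$ are replaced by those of $y^k$, the result belongs to $L_k$.

In particular $y^k\in L_k$.

Fix $x$, and let $k_1<\dots<k_r$ be the indices with $\beta_k(x)>0$. By (c) and (a),

$$L_{k_1}\subset\dots\subset L_{k_r}\subset P(x).$$

Put $B_s=\prod_i\{y_i^{k_1},\dots,y_i^{k_s}\}$. Then $B_1\subset L_{k_1}$. For $s>1$, each element of $B_s$ arises from an element of $B_{s-1}$ by replacing some coordinates by those of $y^{k_s}$. Induction and ($*$) give $B_s\subset L_{k_s}$. The case $s=r$ is the assertion. □

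As in [3], we distribute the hypotheses over two multimaps and replace compactness by a coercivity condition.

**Theorem 3.4.** *Let $\Phi,\Psi:K\multimap K$ be multimaps, with possibly empty values, such that*

(1) *$\Phi(x)\subset\Psi(x)$ and $x\notin\Psi(x)$ for every $x\in K$;*

(2) *$\Phi$ has open fibres and Ferrers values;*

(3) *$\Psi$ has separately convex values;*

(4) *there are a compact set $E\subset K$ and a finite set $Y_o\subset K$ with $\Phi(x)\cap Y_o\neq\emptyset$ for every $x\in K\setminus E$.*

*Then $\{x\in K:\Phi(x)=\emptyset\}$ is nonempty and compact.*

**Proof.** This set is the intersection of the closed sets $G(y)=\{x:y\notin\Phi(x)\}$, and $\bigcap_{y\in Y_o}G(y)\subset E$. So it suffices to prove the finite intersection property.

If that property fails, there is a finite product $A=\prod_iA_i\subset K$ that meets every $\Phi(x)$. Apply Lemma 3.3 to $x\mapsto\Phi(x)\cap A$ on $Q=\prod_i\operatorname{co}A_i$, with $\Lambda=A$. The continuous map $x\mapsto\sum_k\beta_k(x)y^k$ of $Q$ into itself has a fixed point $x$. The set $\Psi(x)$ contains $\prod_i\{y^k_i:\beta_k(x)>0\}$, so (3) gives

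$$x\in\prod_i\operatorname{co}\{y^k_i:\beta_k(x)>0\}\subset\Psi(x).$$

This contradicts (1). □

**Remark 3.5.** Take $K$ compact and $\Phi=\Psi$. Then every multimap $K\multimap K$ with open fibres and nonempty, separately convex, Ferrers values has a fixed point. For $n=1$ this is the Fan–Browder theorem [5].

The Ferrers condition cannot be omitted. On $[0,1]^2$, let $\Phi(x)$ contain $(1,1)$ when $x_1<2/3$, contain $(0,0)$ when $x_1>1/3$, and contain nothing else. All the other hypotheses hold, and there is no fixed point.

## 4. Minimax relations

In the first inequality no continuity is required of the individual functions $f_i$.

**Theorem 4.1.** *Let $f_i:K\times K_i\to\mathbb R$, $H:K\times\mathbb R^n\to\mathbb R$ and $\mu\in\mathbb R$, and put*

$$f(x,y)=H\big(x;f_1(x,y_1),\dots,f_n(x,y_n)\big).$$

*Assume that*

(1) *for every $x$, each $f_i(x,\cdot)$ is quasi-concave and $H(x;\cdot)$ is nondecreasing in each variable;*

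(2) *$f(x,x)\le\mu$ for every $x\in K$;*

(3) *$\{x:f(x,y)>\mu\}$ is open for every $y\in K$;*

(4) *there are a compact set $E\subset K$ and a finite set $Y_o\subset K$ such that each $x\in K\setminus E$ satisfies $f(x,y)>\mu$ for some $y\in Y_o$.*

*Then the set of $x_o\in K$ such that $f(x_o,y)\le\mu$ for all $y\in K$ is nonempty and compact.*

**Proof.** By Example 3.2, Theorem 3.4 applies to $\Phi(x)=\Psi(x)=\{y:f(x,y)>\mu\}$. □

In particular we obtain the following inequality, which for $n=1$ is that of Ky Fan.

**Corollary 4.2.** *Let $K$ be compact and $f(x,y)=\sum_if_i(x,y_i)$, where each $f_i(x,\cdot)$ is quasi-concave and each $f(\cdot,y)$ is lower semicontinuous. Then*

$$\min_{x\in K}\sup_{y\in K}f(x,y)\le\sup_{x\in K}f(x,x).$$

**Remark 4.3.** There is a multivalued form. Let $F_i:K\times K_i\multimap\mathbb R$ have nonempty values bounded above. Suppose that $F_i(x,\cdot)$ is multivalued quasi-concave [3, Section 4], that is, $\{a:F_i(x,a)\cap[\alpha,+\infty)\ne\emptyset\}$ is convex for every $\alpha$. Put $F(x,y)=\sum_iF_i(x,y_i)$ and $M=(-\infty,\mu]$.

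If $K$ is compact, $F(x,x)\subset M$ for all $x$, and the sets $\{x:F(x,y)\subset M\}$ are closed, then some $x_o$ satisfies $F(x_o,y)\subset M$ for all $y$. To see this, apply Theorem 4.1 to the sum of the functions $f_i=\sup F_i$.

The second relation needs no continuity at all.

**Theorem 4.4.** *For a compact quasi-concave game played on a digraph with no exits there is $x_o\in K$ with the following property: for every $y\in K$, each neighborhood of $x_o$ contains a point $z$ with $g(z,y)\le0$.*

**Proof.** By Theorem 2.4 and compactness, $\bigcap_{y\in K}\overline{\{x:g(x,y)\le0\}}\ne\emptyset$. □

For instance, let $K_1,K_2$ be compact, and let $f:K_1\times K_2\to\mathbb R$ be any function that is quasi-concave in the first variable and quasi-convex in the second. Then there is one point $x_o$ such that, for every $y$, the saddle inequalities

$$f(y_1,z_2)\le f(z_1,z_2)\le f(z_1,y_2)$$

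have solutions $z$ in every neighborhood of $x_o$.

## 5. Applications

### 5.1. Non-cooperative equilibrium in two-person games

**Theorem 5.1.** *Consider a quasi-concave game with two players or, more generally, one played on a digraph with no exits. Assume that*

(1) *the game has the single deviation property (S);*

(2) *there are a compact set $E\subset K$ and a finite set $Y_o\subset K$ such that, for each $x\in K\setminus E$, some $y\in Y_o$ satisfies $g(\cdot,y)>0$ on a neighborhood of $x$.*

*Then the set of equilibria is nonempty and compact. In particular, every compact quasi-concave two-person game satisfying (S) or (T) has an equilibrium.*

**Proof.** Let $F(y)=\{x:g(x,y)\le0\}$. By (2), $\bigcap_{y\in Y_o}\overline{F(y)}$ is a closed subset of $E$. By Theorem 2.4, the set $Z=\bigcap_{y\in K}\overline{F(y)}$ is therefore nonempty and compact. It contains every equilibrium. Condition (S) says that it contains no other point. □

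**Remark 5.2.** For existence it suffices to require the inequality in (S) at the non-equilibrium points of $U$, as in [14], because the two conditions agree in a game without equilibria.

One can also drop quasi-concavity by using convex hulls, as in [11]. In both hypotheses of Theorem 5.1, replace $g(z,y)>0$ by

$$z_i\notin\operatorname{co}\{a\in K_i:u_i(a,z_{-i})\ge u_i(y_i,z_{-i})\}\quad\text{for some }i.$$

Existence follows in the same way, since formula (1) in Section 2 was proved for arbitrary payoffs.

We next compare (S) with security conditions. Following Reny [18], call a compact quasi-concave game *correspondence secure* if each non-equilibrium $x$ has an open neighborhood $U$ and multimaps $d_i:U\multimap K_i$, with closed graphs in $U\times K_i$ and nonempty convex values, such that for every $z\in U$ some player $i$ satisfies

$$u_i(a,w_{-i})>u_i(z)\qquad\text{for all }w\in U,\ a\in d_i(w).\tag{2}$$

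In locally convex spaces this condition implies existence [18]. Theorem 5.1 cannot be reduced to that result by choosing different payoffs to represent the players' rankings.

**Example 5.3.** On $[-1,1]^2$, let $u_1$ be the indicator function of

$$\{x_1=1,\ x_2<0\}\cup\{x_1\le0,\ x_2\ge0\},$$

and let $u_2$ be twice the indicator function of

$$\{x_1<0,\ x_2<0\}\cup\{x_1\ge0,\ x_2\ge0\}.$$

The game is quasi-concave, and its equilibria form the set $\{0\}\times[0,1]$. We have $\varphi(z,(1,-1))=1$ on $\{z_1<0\}\cup\{z_1<1,\ z_2<0\}$, and $\varphi(z,(-1,1))\ge1$ on $\{z_1>0\}$. Thus (T) holds.

Let $\tilde u_i$ be any payoffs such that $\tilde u_i(\cdot,x_{-i})$ and $u_i(\cdot,x_{-i})$ always rank $K_i$ in the same way. Let $b(t)$ be the smaller of the two values of $\tilde u_1(\cdot,t)$. Suppose that the new game is correspondence secure. Taking $w=z$ in (2) shows that $i=1$ whenever player 2 is playing a best reply at $z$.

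At $x=(1,0)$, take $z=x$. Then $d_1(x)\subset[-1,0]$. Since the graph is closed, $1\notin d_1(1,t)$ for $t<0$ near $0$. For these $t$, (2) gives $b(t)>b(0)$.

At $x=(-1,0)$, take $z=(-1,t)$ with $t<0$ near $0$. Then $d_1(z)=\{1\}$. Letting $t\to0$ gives $1\in d_1(x)$. Now (2) with $w=x$ gives $b(0)>b(t)$, a contradiction.

Security conditions allow deviations that vary continuously with the profile [1, 18]. Theorem 5.1 does not, even if each deviation is an affine function of the opponent's strategy alone.

**Example 5.4.** Let $K_1=K_2=[0,1]^2$, and write $x_1=(s,t')$ and $x_2=(t,s')$. Define

$$u_1=\begin{cases}0&t'\ne t\\1+s&t'=t,\ s'<t\\2-s&t'=t,\ s'\ge t\end{cases}\qquad\quad u_2=\begin{cases}0&s'\ne s\\2-t&s'=s,\ s<t'\\1+t&s'=s,\ s\ge t'.\end{cases}$$

As a function of the player's own strategy, each payoff is positive and affine on a segment and vanishes elsewhere. So the game is quasi-concave. For $c\in\{0,1\}$ let $y^c(x)=((c,t),(c,s))$.

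If $t'\neq t$ or $s'\ne s$, then $g(x,y^c(x))>0$ for both values of $c$. Now let $t'=t$ and $s'=s$. If $s<t$, player 1 gains with $c=1$ and player 2 gains with $c=0$. If $s\ge t$, player 1 gains with $c=0$ unless $s=0$, and player 2 gains with $c=1$ unless $t=1$.

Hence $g(x,y^c(x))>0$ on the complement of the point whose four coordinates equal $c$. These two open sets cover $K$. The analogue of (S) therefore holds, and there is no equilibrium.

### 5.2. Non-cooperative equilibrium in $n$-person games

**Theorem 5.5.** *Consider a quasi-concave $n$-person game, and let $h=\varphi$ or $h=g$. Assume that*

(1) *$\{x:h(x,y)>0\}$ is open for every $y\in K$;*

(2) *there are a compact set $E\subset K$ and a finite set $Y_o\subset K$ such that each $x\in K\setminus E$ satisfies $h(x,y)>0$ for some $y\in Y_o$.*

*Then the set of equilibria is nonempty and compact. In particular, every compact quasi-concave game satisfying (O) has an equilibrium.*

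**Proof.** Apply Theorem 4.1 with $f_i=\gamma_i$, $\mu=0$, and $H$ equal to the sum or the maximum. □

Thus, for compact quasi-concave games, the hypothesis on a transfer quasi-concave majorant in [3, Theorem 6.12] can be omitted. Since Lemma 3.3 needs no structure on the sets $\Lambda_i$, it also applies to multivalued deviations.

**Theorem 5.6.** *Consider a compact quasi-concave game in locally convex spaces. For each $i$ let $\Lambda_i$ be a set of multimaps $K\multimap K_i$ with closed graphs and nonempty convex values. Let $P:K\multimap\prod_i\Lambda_i$ be such that*

(1) *$P$ has open fibres and Ferrers values;*

(2) *$P(x)\ne\emptyset$ whenever $x$ is not an equilibrium;*

(3) *for every $x$ and $d\in P(x)$ there is $i$ with $\gamma_i(x,a)>0$ for all $a\in d_i(x)$.*

*Then there is an equilibrium.*

**Proof.** Suppose not. Then Lemma 3.3 applies to $P$ and gives profiles $d^k$ and functions $\beta_k$. The multimaps $T_i(x)=\sum_k\beta_k(x)d^k_i(x)$ have nonempty convex values, and their graphs are closed because $K_i$ is compact. By Theorem 2.1 there is $x$ with $x_i\in T_i(x)$ for all $i$.

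By quasi-concavity, for each $i$ there are an index $k(i)$ with $\beta_{k(i)}(x)>0$ and a point $a\in d_i^{k(i)}(x)$ with $\gamma_i(x,a)\le0$. But $(d_i^{k(i)})_{i\in N}\in P(x)$ by Lemma 3.3, which contradicts (3). □

**Remark 5.7.** With constant deviations and $P(x)=\{y:\varphi(x,y)>0\}$, Theorem 5.6 covers condition (O). It also contains Reny's theorem on correspondence security, so the two approaches have a common source.

To see this, let $\Lambda_i$ consist of all multimaps of the stated kind. For $U$ open, let $W_i(U,d_i)$ be the set of $z\in K$ satisfying formula (2). For fixed $i$ these sets are totally ordered by inclusion, being lower sets for $u_i$. They grow when $U$ shrinks. Put

$$P(x)=\Big\{d:\ U\subset\bigcup_iW_i(U,d_i)\text{ for some open }U\ni x\Big\}.$$

The fibres are open, and hypothesis (3) follows by taking $z=w=x$. Correspondence security gives hypothesis (2), once the local multimaps are extended by $d_i=K_i$ outside $U$. Finally, if $d,d'\in P(x)$, a common $U$ serves for both. One of $W_i(U,d_i)$ and $W_i(U,d'_i)$ contains the other, so $(d'_i,d_{-i})$ or $(d_i,d'_{-i})$ lies in $P(x)$. Thus $P(x)$ is a Ferrers set.

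### 5.3. Games on digraphs

We conclude by showing that the condition on the digraph in Theorem 5.1 is necessary, even under the stronger hypothesis (T).

**Theorem 5.8.** *For a digraph $D$ on $N$ without loops, the following are equivalent:*

(1) *$D$ has no exits;*

(2) *every compact quasi-concave game on $D$ with the single deviation property has an equilibrium;*

(3) *every quasi-concave, diagonally transfer continuous game on $D$ with $K=[-1,1]^n$ has an equilibrium.*

**Proof.** Theorem 5.1 gives (1) ⇒ (2), and (2) ⇒ (3) because (T) implies (S).

Suppose that (1) fails. Then some vertex $p$ on a directed cycle has two outgoing arcs. Choose a shortest directed cycle through $p$. Let $q$ be the successor of $p$ on it, and let $p\to r$ be an arc with $r\ne q$. By minimality, $r$ is not on the cycle. Let $J$ be the set of vertices of the cycle other than $q$, and let $\pi(i)$ be the predecessor of $i\in J$ on the cycle.

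Put $\varepsilon(t)=1$ for $t<0$ and $\varepsilon(t)=-1$ for $t\ge0$. Define

$$u_q(x)=\max\{\varepsilon(x_p)x_q,0\},\qquad u_r(x)=\tfrac14\varepsilon(x_p)x_r,\qquad u_i(x)=-|x_i-x_{\pi(i)}|\quad(i\in J),$$

and let all other payoffs vanish. The game is played on $D$. Each payoff is monotone or concave in the player's own strategy, so the game is quasi-concave.

At an equilibrium every player in $J$ copies his predecessor, which forces $x_p=x_q$. Player $q$ chooses $x_q=\varepsilon(x_p)$. Since $\varepsilon$ has no fixed point, there is no equilibrium.

It remains to verify (T) at an arbitrary $x$. Each payoff is $1$-Lipschitz in the player's own strategy, so $|\gamma_i(z,x_i)|\le|z_i-x_i|$. It therefore suffices to specify $y_i$ for some players so that the sum of their gains is bounded below by a positive constant near $x$. For the others we put $y_i=x_i$. One of the following cases occurs.

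*Case 1: $x_i\ne x_{\pi(i)}$ for some $i\in J$.* Take $y_i=x_{\pi(i)}$. The gain $\gamma_i(\cdot,y_i)$ is continuous and is positive at $x$.

*Case 2: $x_p=x_q\ne0$.* Take $y_q=\varepsilon(x_p)$. For $z$ near $x$ we have $\varepsilon(z_p)=\varepsilon(x_p)$ and $\varepsilon(z_p)z_q<0$. Hence $\gamma_q(z,y_q)=1$.

*Case 3: $x_p=x_q=0$.* Choose $\sigma\in\{-1,1\}$ with $\sigma x_r\le0$, and take $y_r=\sigma$ and $y_q=-\sigma$. Put $\kappa=(1-\sigma x_r)/4\in[\frac14,\frac12]$. As $z\to x$,

$$\gamma_q(z,y_q)+\gamma_r(z,y_r)=\begin{cases}\kappa+o(1)&\text{if }\varepsilon(z_p)=\sigma,\\1-\kappa+o(1)&\text{if }\varepsilon(z_p)=-\sigma.\end{cases}$$

Both expressions exceed $1/8$ near $x$.

Thus (T) holds and (3) fails. □

**Remark 5.9.** The smallest instance is the game on $[-1,1]^3$ given by

$$u_1=\max\{\varepsilon(x_2)x_1,0\},\qquad u_2=-|x_2-x_1|,\qquad u_3=\tfrac14\varepsilon(x_2)x_3.$$

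In the minimax inequalities of [3], openness may be weakened to its transfer form [3, Remark 5.11]. This game shows that for $n\ge3$ the same weakening is false in Theorems 4.1 and 5.5.
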